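# The smoothed complexity of large-scale mixed integer programming with coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the exact solution of mixed integer programs in which $N$ agents share $m$ constraints. Each agent has boundedly many binary variables, and its cost and constraint functions are bounded and convex in its continuous variables. These functions are otherwise arbitrary. Only the linear costs of the binary variables are random, with independent bounded densities on a bounded interval, and an exact convex solve counts as one step. For $m=1$, a global optimum is found in expected polynomial time. For $m\ge2$, if there is a Slater point with margin proportional to $N$, a global optimum is found with high probability in

$$\exp O\big(\min\{\sqrt{N\log m}+m\log N,\ N^{2/3}(\log m)^{1/3}\}\big)$$

steps. The second bound is attained by best-bound branch and bound with any choice of fractional branching variable. It rests on a duality gap bound of $O(N^{1/3}(\log m)^{2/3})$. Under the randomized gap exponential time hypothesis, and for polynomially bounded $m$, the exponent is optimal among all algorithms up to a constant factor, except when $m=N^{2/3+o(1)}$, where it is optimal up to a factor $O(\log N)$.

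**Keywords** mixed integer programming, decomposition methods, smoothed analysis, duality gap, branch and bound

## 1 Introduction

Many large mixed integer programming (MIP) problems consist of small subsystems that interact only through shared resources. Each subsystem is easy to optimize alone, but the number of joint integer decisions is exponential in the number $N$ of subsystems. Since these problems are NP-hard, the useful question is how much of this growth remains when the costs are not chosen with adversarial precision.

Decomposition methods exploit the structure, usually at the price of global optimality. Tian, Liu and Yu [1] applied right-hand side allocation to nonlinear problems with one coupling constraint. Their guarantees concern local optima, although their experiments with random coefficients gave values close to those of a global solver. For linear problems, Refs. [2, 3] tightened the coupling constraints to obtain feasible points with bounded suboptimality. Such results rely on the Shapley–Folkman lemma, whose duality gap estimates grow linearly with the number $m$ of constraints [4, 5]. Ref. [6] gave an approximate version of the lemma, and Ref. [7] obtained vanishing gaps under smoothness assumptions.

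Exact methods have been studied by probabilistic analysis. Ref. [8] solved the knapsack problem with random profits in expected polynomial time. Refs. [9, 10] characterized polynomial smoothed complexity of linear integer problems through pseudopolynomial solvability. For branch and bound, Ref. [11] proved a polynomial tree size on random binary programs with fixed $m$. Refs. [12, 13] obtained $N^{\mathrm{poly}(m)}$ for several distributions, and Ref. [14] treated two-stage programs with a fixed number of constraints per scenario. These tree bounds require random constraint matrices, and those of [11–13] are no better than enumeration once $m\ge N/\log N$.

This paper keeps the nonlinear model of [1], drops its assumption that continuous and integer variables are separated, and allows any number of constraints. The constraints are adversarial and must hold exactly. Under the assumptions of Subsection 2.1 (bounded convex data, a linear Slater margin and random binary costs), the complexity is as follows.

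| Number of constraints | Steps to a global optimum |
|---|---|
| $m=1$ | polynomial in $N$ |
| $2\le m\le\sqrt{N/\log N}$ | $\exp\Theta(\sqrt{N\log m})$ |
| $\sqrt{N/\log N}\le m\le N^{2/3-\varepsilon}$ | $\exp\Theta(m\log N)$ |
| $N^{2/3+\varepsilon}\le m\le N^{O(1)}$ | $\exp\Theta(N^{2/3}(\log N)^{1/3})$ |

Here $\varepsilon>0$ is fixed. The lower bounds assume the gap exponential time hypothesis (Gap-ETH) and hold already for linear 0-1 programs. Under this hypothesis, the scalar coupling of [1] is the only polynomial case. At the other end, the difficulty almost stops growing at $N^{2/3}$ constraints. To our knowledge, neither this threshold nor the matching bounds were known, even for linear problems.

Several ingredients are borrowed: constraint tightening [2], entropic smoothing [15], and independent rounding of agents under a smooth aggregate cost [16]. The comparison of entropy with a partition function is in the spirit of mean-field estimates such as [17]. The case $m=1$ adapts the cost rounding of [9]. The lower bounds build on the classical hardness of two knapsack constraints [18] and on the use of sign matrices to amplify violations [19]. The main new step is Proposition 1. It shows that near-optimal solutions of the convex relaxation have small entropy, which controls both the duality gap and the search tree.

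## 2 Preliminaries

### 2.1 Problem formulation

We consider

$$\begin{aligned}\min_{x,y}\quad & c(x,y)=\sum_{i=1}^N c_i(x_i,y_i),\qquad c_i(x_i,y_i)=f_i(x_i,y_i)+\xi_i^{\mathsf T}y_i,\\ \text{s.t.}\quad & g(x,y)=\sum_{i=1}^N g_i(x_i,y_i)\le0,\\ &(x_i,y_i)\in X_i\times Y_i,\quad i=1,\dots,N.\end{aligned}\tag{1}$$

Here $N\ge2$, each $g_i$ takes values in $\mathbb R^m$, each $X_i$ is a nonempty compact convex set of any finite dimension, and $\emptyset\ne Y_i\subseteq\{0,1\}^d$. A set of $J$ integer choices, as in [1], can be encoded by unit vectors with $d=J$. Write $n=Nd$, $X=\prod_iX_i$ and $Y=\prod_iY_i$, and let $\mathrm{OPT}$ be the optimal value. Logarithms are natural unless a base is shown.

**Assumption 1** (Convexity and scale). For each $y_i$, the function $f_i(\cdot,y_i)$ and the components of $g_i(\cdot,y_i)$ are continuous and convex. Moreover, $|f_i|\le1$ and $\|g_i\|_\infty\le1$.

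**Assumption 2** (Slater margin). Some $(\hat x,\hat y)\in X\times Y$ satisfies $g(\hat x,\hat y)\le-\theta N\mathbf 1$, where $\theta\in(0,1]$.

**Assumption 3** (Random costs). The $n$ entries of $\xi$ are independent, lie in $[-1,1]$, and have densities at most $\phi$, where $\phi\ge1$. All other data are deterministic.

For example, Assumptions 1 and 2 cover multidimensional knapsack problems with arbitrary weights in $[0,1]$ and capacities in $[\theta N,N]$. Each $c_i$ ranges over an interval of length at most

$$B=d+2.$$

The parameters $d,\theta,\phi$ are fixed in asymptotic statements. A *step* is an arithmetic operation, a comparison, or the exact solution of one of the convex programs specified below. Algorithm 1 of [1] also uses exact convex solves. Remark 2 relates steps to bit complexity.

For $m\ge2$, put $\rho=m/N^{2/3}$ and

$$E_+=\min\{\sqrt{N\log m}+m\log N,\ N^{2/3}(\log m)^{1/3}\},$$

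$$E_-=\sqrt{N\log m}+k_0,\qquad k_0=\begin{cases}m\log(2/\rho),&\rho\le1,\\ N^{2/3}(\log(2\rho))^{1/3},&\rho>1.\end{cases}$$

Call a function $m(N)$ *regular* if it is computable in time polynomial in $N$ and satisfies $2\le m(N)\le N^{O(1)}$ and $1/2\le m(N+1)/m(N)\le2$.

**Theorem 1.**

(a) If $m=1$, problem (1) is feasible, and Assumptions 1 and 3 hold, then (1) can be solved exactly in an expected number of steps polynomial in $N$.

(b) If $m\ge2$ and Assumptions 1–3 hold, then an algorithm that always returns a global optimum takes $\exp O(E_+)$ steps with probability at least $1-e^{-\sqrt N}$.

(c) Assume randomized Gap-ETH, as stated in Section 4. There is $c_0>0$ such that, for any regular $m(N)$, no randomized algorithm running in time $\exp(c_0E_-)$ finds an optimum with probability at least $3/4$ on every instance with large $N$ satisfying Assumptions 1–3. The probability is over $\xi$ and the algorithm. This holds already for rational linear 0-1 programs with $d=1$, $\theta=1/10$ and $\xi$ uniform on $[0,1]^N$.

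If $m\le N^{2/3-\varepsilon}$, then $\log(2/\rho)\ge\varepsilon\log N$. If $m\ge N^{2/3+\varepsilon}$, then $\log(2\rho)=\Omega_\varepsilon(\log m)$. In both cases $E_+=O_\varepsilon(E_-)$, which gives the table. For all polynomially bounded $m$, we have $E_+=O(E_-\log N)$. Parts (a) and (b) are proved in Section 3, and part (c) in Section 4.

### 2.2 Convexification of the MIP problem

A *lottery* is a finitely supported probability distribution on $X\times Y$. The relaxation of (1) is

$$D=\min\{\mathbb E_\pi c:\ \pi\text{ is a lottery},\ \mathbb E_\pi g\le0\}.\tag{2}$$

Let $w_i$ be the distribution of $y_i$ under $\pi$, and let $x_{iu}=\mathbb E_\pi[x_i\mid y_i=u]$. By Jensen's inequality, (2) is equivalent to

$$\min\ \sum_i\sum_{u\in Y_i}w_i(u)c_i(x_{iu},u)\quad\text{s.t.}\quad\sum_i\sum_{u\in Y_i}w_i(u)g_i(x_{iu},u)\le0.$$

The minimum is attained by compactness, and the problem is convex in the variables $w_i(u)$ and $w_i(u)x_{iu}$. It is the allocation problem obtained by replacing each agent's value function with its convex envelope, and $D$ is the usual Lagrangian dual value. For linear 0-1 programs with $d=1$, it is the linear programming relaxation.

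Let $v(x,y)$ be the largest component of $g(x,y)$, and set $M=2B/\theta$. The Slater point limits what can be gained by violating the constraints.

**Lemma 1.** Let Assumptions 1–3 hold, and let $(x,y)\in X\times Y$.

(a) $c(x,y)+\frac M2v(x,y)^+\ge D$.

(b) If $v(x,y)\le1$, then $\mathrm{OPT}\le c(x,y)+70B\theta^{-2}\log(4m)$.

*Proof.* (a) We may assume $v=v(x,y)>0$. Choose $(\hat x,\hat y)$ with probability $v/(v+\theta N)$, and $(x,y)$ otherwise. This lottery is feasible for (2) and costs at most $c(x,y)+Bv/\theta$.

(b) Let $k=35\theta^{-2}\log(4m)$. If $k\ge N$, the Slater point proves the claim. Otherwise, switch each agent to $(\hat x_i,\hat y_i)$ independently with probability $k/N$.

Each component of $g$ then has mean at most $1-\theta k\le-\theta k/2$ and variance at most $4k$. Each summand deviates from its mean by at most 2. By Bernstein's inequality, the component is positive with probability at most

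$$\exp\Big(-\frac{\theta^2k^2/4}{8k+2\theta k/3}\Big)\le e^{-\theta^2k/35}=\frac1{4m}.$$

More than $2k$ agents switch with probability at most $1/2$. Hence some outcome is feasible and increases the cost by at most $2Bk$. ∎

### 2.3 Number of near-optimal assignments

Randomness enters the upper bounds only through the next lemma. It is related to the isolation lemma of [9], and the factor in (4) also appears in the count of reduced-cost solutions in [12]. We use it as a tool and include a proof.

**Lemma 2.** Let Assumption 3 hold. Let $F$ be a deterministic real function on a nonempty subset of $\{0,1\}^n$, and let $\Delta(y)$ be the excess of $F(y)+\xi^{\mathsf T}y$ over its minimum. Then, for $T,r>0$,

$$\mathbb E\sum_ye^{-\Delta(y)/T}\le e^{2n\phi T},\tag{3}$$

$$\mathbb E\,|\{y:\Delta(y)\le r\}|\le e^{\sqrt{8n\phi r}}.\tag{4}$$

*Proof.* Let $\mathcal N(r)=\{y:\Delta(y)\le r\}$. A set $S$ of coordinates is *shattered* if every pattern in $\{0,1\}^S$ occurs in $\mathcal N(r)$. Pajor's lemma [20] states that at least $|\mathcal N(r)|$ sets are shattered, counting the empty set.

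Fix $S$ with $|S|=k\ge1$, and condition on the entries of $\xi$ outside $S$. For $a\in\{0,1\}^S$, put

$$G(a)=\min\Big\{F(y)+\sum_{j\notin S}\xi_jy_j:\ y_S=a\Big\},$$

where $j$ indexes scalar coordinates. If $S$ is shattered, then all $G(a)$ are finite and $\xi_S$ lies in the convex set

$$P=\{z:\ |G(a)+z^{\mathsf T}a-G(a')-z^{\mathsf T}a'|\le r\ \text{ for all }a,a'\}.$$

For $z,z'\in P$, we have $\|z-z'\|_1=\max_{a,a'}(z-z')^{\mathsf T}(a-a')\le2r$. Thus $(P-P)/2$ lies in the $\ell_1$ ball of radius $r$. The Brunn–Minkowski inequality gives $\operatorname{vol}P\le(2r)^k/k!$. Consequently,

$$\mathbb E|\mathcal N(r)|\le\sum_{k=0}^n\binom nk\frac{(2\phi r)^k}{k!}.$$

Since $\sum_ye^{-\Delta(y)/T}=\int_0^\infty T^{-1}e^{-r/T}|\mathcal N(r)|\,dr$, the left side of (3) is at most $(1+2\phi T)^n$. This proves (3). Finally, $|\mathcal N(r)|\le e^{r/T}\sum_ye^{-\Delta(y)/T}$, and taking $T=\sqrt{r/(2n\phi)}$ proves (4). ∎

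### 2.4 Entropy of near-optimal lotteries

For the rest of Section 2, let Assumptions 1–3 hold. Define

$$K=(n\phi M)^{2/3}(\log(m+1))^{1/3},\qquad L=\frac K{n\phi},\qquad\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le M\}.$$

Let $H$ denote Shannon entropy, and define on $\Lambda$

$$R(\lambda)=\frac{2M^2}L\,H\Big(1-\frac{\|\lambda\|_1}M,\frac{\lambda_1}M,\dots,\frac{\lambda_m}M\Big).$$

Then $0\le R\le2M^2\log(m+1)/L=2KL$. By Pinsker's inequality, entropy is 1-strongly concave on the simplex in the $\ell_1$ norm. Hence $R$ is $(2/L)$-strongly concave in that norm.

The local dual functions

$$\psi_i(u,\lambda)=\min_{x_i\in X_i}\{c_i(x_i,u)+\lambda^{\mathsf T}g_i(x_i,u)\}$$

are concave and 1-Lipschitz in $\lambda$ for the $\ell_1$ norm. For distributions $w_i$ on $Y_i$ and $t\ge0$, put

$$\Phi_t(w,\lambda)=\sum_i\sum_uw_i(u)\psi_i(u,\lambda)+t\mathbf 1^{\mathsf T}\lambda+R(\lambda),\qquad U_t(w)=\max_{\lambda\in\Lambda}\Phi_t(w,\lambda).$$

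Thus $U_t$ is a smoothed penalty function for the constraints tightened by $t$. We identify $y\in Y$ with the corresponding point masses, and write

$$U_t^*=\min_{y\in Y}U_t(y),\qquad Z_t=\sum_{y\in Y}e^{-(U_t(y)-U_t^*)/(2L)},\qquad H(w)=\sum_iH(w_i).$$

Two inequalities connect $U_t$ with (1). If a lottery $\pi$ has marginals $w$ and satisfies $\mathbb E_\pi g\le-t\mathbf 1$, the definition of $\psi_i$ gives

$$U_t(w)\le\mathbb E_\pi c+2KL.\tag{5}$$

For $y\in Y$, dropping $R$ and applying the minimax theorem on $X\times\Lambda$ gives

$$U_t(y)\ge\min_{x\in X}\{c(x,y)+M(v(x,y)+t)^+\}.\tag{6}$$

**Proposition 1.** For every $w$, every $t\ge0$ and every realization of $\xi$,

$$\mathbb E_{y\sim w_1\otimes\cdots\otimes w_N}U_t(y)\le U_t(w)+LH(w),\tag{7}$$

$$U_t^*+LH(w)\le U_t(w)+2L\log Z_t.\tag{8}$$

*Proof.* Let $\lambda_w$ maximize $\Phi_t(w,\cdot)$. Strong concavity gives

$$\Phi_t(w,\lambda)\le U_t(w)-\|\lambda-\lambda_w\|_1^2/L.$$

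Let $w^{i,u}$ be $w$ with $w_i$ replaced by the point mass at $u$. This replacement changes $\Phi_t$ by

$$\delta_u(\lambda)=\sum_{u'\ne u}w_i(u')\big(\psi_i(u,\lambda)-\psi_i(u',\lambda)\big),$$

which is $2(1-w_i(u))$-Lipschitz. Therefore

$$\begin{aligned}U_t(w^{i,u})&\le U_t(w)+\delta_u(\lambda_w)+\max_{r\ge0}\{2(1-w_i(u))r-r^2/L\}\\&=U_t(w)+\delta_u(\lambda_w)+L(1-w_i(u))^2.\end{aligned}$$

We have $\sum_uw_i(u)\delta_u(\lambda_w)=0$, and $(1-p)^2\le-\log p$ for $0<p\le1$. Averaging over $u$ yields

$$\sum_uw_i(u)U_t(w^{i,u})\le U_t(w)+LH(w_i).$$

This holds for every $w$. Applying it to $i=1,\dots,N$ in turn proves (7).

The product distribution has entropy $H(w)$. The Gibbs variational inequality and (7) therefore give

$$2L\log Z_t\ge2LH(w)-\mathbb E_yU_t(y)+U_t^*\ge LH(w)-U_t(w)+U_t^*,$$

which is (8). ∎

**Remark 1.** By (7), rounding a lottery is expensive only if it has large entropy. By (8), a near-optimal lottery with large entropy forces $Z_t$ to be large, which Lemma 2 makes unlikely. The number of constraints enters only through the range of $R$. The dimensions of the sets $X_i$ do not enter.

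### 2.5 Estimation of the duality gap

Let $\tau=24KL/M$, and let $\mathcal E$ be the event that $\log Z_0\le5K$ and $\log Z_\tau\le5K$. For deterministic $t$, the function $U_t(y)$ is a deterministic function of $y$ plus $\xi^{\mathsf T}y$. Thus (3) gives $\mathbb EZ_t\le e^{4n\phi L}=e^{4K}$. By Markov's inequality,

$$\Pr(\mathcal E)\ge1-2e^{-K}.\tag{9}$$

**Theorem 2.** Let Assumptions 1–3 hold. On the event $\mathcal E$,

$$\mathrm{OPT}-D\le24KL=24(n\phi)^{1/3}M^{4/3}(\log(m+1))^{2/3}.$$

*Proof.* If $\tau\ge\theta N$, then $24KL\ge2BN\ge\mathrm{OPT}-D$. Suppose that $\tau<\theta N$. Mix an optimal lottery of (2) with the Slater point, giving the latter weight $\tau/(\theta N)$. The resulting lottery satisfies

$$\mathbb Eg\le-\tau\mathbf 1,\qquad\mathbb Ec\le D+B\tau/\theta=D+12KL.$$

Inequalities (5) and (8) give

$$U_\tau^*\le D+12KL+2KL+10KL=D+M\tau.$$

By (6), some $(x,y)\in X\times Y$ satisfies

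$$c(x,y)+M(v(x,y)+\tau)^+\le D+M\tau.$$

If $v(x,y)>0$, Lemma 1(a) shows that the left side is at least $D+M\tau+Mv(x,y)/2$, a contradiction. Hence $(x,y)$ is feasible for (1), and its cost is at most $D+M\tau=D+24KL$. ∎

## 3 Algorithms and complexity analysis

The first algorithm is best-bound branch and bound. A *node* fixes some coordinates of $y$. Its relaxation is (2), restricted to lotteries that obey these fixings.

> **Algorithm 1** Branch and bound on the convexified problem
>
> 1. Solve (2), and put the root node in a list.
> 2. Remove a node of least relaxation value. Let $\pi$ be its optimal lottery.
> 3. If $y$ is constant under $\pi$, return $(\mathbb E_\pi x,y)$.
> 4. Otherwise, choose any coordinate of $y$ that is not constant under $\pi$. Create the two children that fix it to 0 and to 1, solve their relaxations, and add the feasible ones to the list. Go to line 2.

**Theorem 3.** Let Assumptions 1–3 hold. Algorithm 1 always returns a global optimum. With probability at least $1-2e^{-K}$, it creates at most $2ne^{36K}+1$ nodes, simultaneously for all choices in line 4.

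*Proof.* At the start of line 2, some listed node contains an optimal solution. Every removed node therefore has value at most $\mathrm{OPT}$. By convexity, the returned point is feasible and costs at most $\mathrm{OPT}$.

Suppose that $\mathcal E$ occurs. Lemma 1(a) and (6) give $U_0^*\ge D$. Consider a node that is branched, and let $w$ be the marginals of its lottery. By (5) and Theorem 2,

$$U_0(w)\le\mathrm{OPT}+2KL\le U_0^*+26KL.$$

Then (8) gives $H(w)\le36K$. By (7), some $y$ in the support of $w_1\otimes\cdots\otimes w_N$ satisfies

$$U_0(y)\le U_0^*+62KL.\tag{10}$$

This $y$ obeys the fixings of the node. At most $e^{31K}Z_0\le e^{36K}$ assignments satisfy (10).

As in [11, 14], we charge the node to $y$. The branched nodes containing a given $y$ lie on one path, so there are at most $n$ of them. Each has two children, and (9) completes the proof. ∎

With fewer constraints, a better bound follows from discretizing the allocations. Let

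$$V(y)=\min\{c(x,y):x\in X,\ g(x,y)\le0\},$$

with $\min\emptyset=+\infty$. Evaluating $V(y)$ is one convex program. We use two lower estimates $\widetilde V\le V$.

*Resource grid, for $m\ge2$.* For $z_i\in N^{-1}\mathbb Z^m\cap[-1,1]^m$ and $u\in Y_i$, agent $i$ computes

$$p_i(z_i,u)=\min\{f_i(x_i,u):x_i\in X_i,\ g_i(x_i,u)\le z_i\}.$$

Set

$$\widetilde V(y)=\xi^{\mathsf T}y+\min\Big\{\sum_ip_i(z_i,y_i):\sum_iz_i\le\mathbf 1\Big\}.\tag{11}$$

Rounding each $g_i$ of a feasible point upward to the grid shows that $\widetilde V\le V$. The partial sums of the $z_i$ take at most $(2N^2+1)^m$ values. Dynamic programming over the agents therefore minimizes $\widetilde V$, under any fixings of $y$, in $N^{O(m)}$ steps.

*Cost grid, for $m=1$.* Let $\eta=1/(Nn\phi)$. For $a_i\in\eta\mathbb Z\cap[-B,B]$ and $u\in Y_i$, agent $i$ computes

$$r_i(a_i,u)=\min\{g_i(x_i,u):x_i\in X_i,\ c_i(x_i,u)\le a_i+\eta\}.$$

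Set

$$\widetilde V(y)=\min\Big\{\sum_ia_i:\sum_ir_i(a_i,y_i)\le0\Big\}.\tag{12}$$

Rounding each $c_i$ downward gives $\widetilde V\le V$, and the definition gives $V\le\widetilde V+N\eta$. A dynamic program that stores the least resource use for each partial sum of the $a_i$ minimizes $\widetilde V$, under any fixings, in polynomially many steps.

> **Algorithm 2** Ranked allocation method
>
> 1. Set $V_{\rm best}=+\infty$.
> 2. Generate the next $y$ in nondecreasing order of $\widetilde V(y)$.
> 3. If none remains, or if $\widetilde V(y)\ge V_{\rm best}$, return the best solution found.
> 4. Evaluate $V(y)$, update the best solution and $V_{\rm best}$, and go to line 2.

Line 2 uses Lawler's procedure [21]. After the minimizer of a subcube is output, the rest of that subcube is partitioned according to the first free coordinate that differs from the minimizer. Each new assignment thus requires at most $n$ dynamic programs.

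**Theorem 4.** Let (1) be feasible, and let Assumptions 1 and 3 hold. Algorithm 2 always returns a global optimum.

(a) For $m=1$ and estimate (12), it evaluates $V$ fewer than 17 times in expectation, and its expected number of steps is polynomial in $N$.

(b) For $m\ge2$ and estimate (11), if Assumption 2 also holds, its expected number of steps is $\exp O(m\log N+\sqrt{N\log m})$.

*Proof.* Correctness follows from $\widetilde V\le V$. An optimal assignment precedes every $y$ with $\widetilde V(y)>\mathrm{OPT}$. Hence every evaluated $y$ satisfies $\widetilde V(y)\le\mathrm{OPT}$.

(a) Every evaluated $y$ has $V(y)\le\mathrm{OPT}+1/(n\phi)$. The set on which $V$ is finite is deterministic, and so is $V(y)-\xi^{\mathsf T}y$. By (4), the expected number of evaluations is at most $e^{\sqrt8}<17$.

(b) A minimizer of (11) yields a point $(x,y)$ with cost $\min\widetilde V$ and $v(x,y)\le1$. By Lemma 1(b), every evaluated assignment satisfies

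$$\widetilde V(y)\le\min\widetilde V+70B\theta^{-2}\log(4m).$$

Apply (4) to $\widetilde V$ on the deterministic set where it is finite. The expected number of evaluations is $\exp O(\sqrt{N\log m})$, and each is accompanied by $N^{O(m)}$ steps. ∎

Theorem 1(a) is Theorem 4(a). For Theorem 1(b), use Algorithm 2 and Markov's inequality when the first term of $E_+$ is smaller. Otherwise use Algorithm 1, noting that $2e^{-K}\le e^{-\sqrt N}$.

**Remark 2.** For linear 0-1 programs with rational data of polynomial length, every step above is elementary or a linear program. Run the algorithms with $\xi$ truncated to $3n$ binary digits. Cost differences change by at most $n2^{-3n}$. A union bound over pairs of assignments shows that the optimal assignment changes with probability at most $2\phi n2^{-n}$. Each $Z_t$ changes by a factor $1+o(1)$, and each window $r$ in (4) grows by at most $n2^{-3n}$. The upper bounds therefore also hold for bit complexity, with probability $1-o(1)$, on the class used for the lower bounds.

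## 4 Hard instances

In this section, algorithms are randomized Turing machines that read the binary digits of $\xi$ on demand. We use the following hypothesis [22, 23]. Its bounded-occurrence form follows from the usual one by the linear-size reduction of [24].

**Randomized Gap-ETH.** There are constants $\varepsilon_0,\delta_0>0$ and $s_0$ with the following property. Consider 3-CNF formulas with $\nu$ clauses, in which each variable occurs at most $s_0$ times. No algorithm with error at most $1/3$ and time $O(2^{\delta_0\nu})$ distinguishes satisfiable formulas from those in which every assignment falsifies at least $\varepsilon_0\nu$ clauses.

An *$s$-system of size $k$* is an integer system $Az=b$ with $k$ unknowns, at most $k$ equations, columns of $\ell_1$ norm at most $s$, and $\|b\|_\infty\le2$. It is *$\alpha$-far* if every $z\in\mathbb Z_{\ge0}^k$ violates at least $\alpha k$ equations.

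**Lemma 3.** A formula as above can be converted in polynomial time into an $(s_0+1)$-system of size $k\in[\nu,8\nu]$. If the formula is satisfiable, the system has a 0-1 solution. If every assignment falsifies at least $\varepsilon_0\nu$ clauses, the system is $\varepsilon_0/(8s_0)$-far.

*Proof.* Use one unknown $z_l$ for each of the two literals of every variable that occurs, and two unknowns $z_C,z_C'$ for every clause $C$. Impose one equation per variable and one per clause:

$$z_l+z_{\neg l}=1,\qquad\sum_{l\in C}z_{\neg l}+z_C+z_C'=|C|-1.$$

A satisfying assignment gives a 0-1 solution. Conversely, given $z\in\mathbb Z^k_{\ge0}$, make a variable true when the unknown of its positive literal is nonzero. A clause is satisfied whenever its own equation and those of its variables hold. Each violated equation affects at most $s_0$ clauses, so in the second case at least $\varepsilon_0\nu/s_0$ equations are violated. ∎

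We embed a system of size $k=o(N)$ into (1), with no continuous variables, $Y_i=\{0,1\}$, and $\xi_i$ uniform on $[0,1]$.

- For each unknown $j$, take a group of $\lfloor N/(2k)\rfloor$ *item agents* with $f_i=0$. Let $z_j$ be the number of them with $y_i=1$.
- The remaining agents, at least $N/2$ of them, are *reserve agents* with $f_i=y_i$. Let $\sigma$ be the number of them with $y_i=1$.

Every assignment costs at least $\sigma$. The smallest $\xi_i$ in a group has mean less than $2k/N$. Put $\Gamma=40k^2/N$. By Markov's inequality,

$$\Pr(\text{the }k\text{ group minima have sum less than }\Gamma)\ge0.95.\tag{13}$$

It remains to make an unsolvable system require at least $\Gamma$ reserve agents.

**Proposition 2.** For every $\alpha>0$ and integer $s\ge1$, there is $c_1>0$ with the following property. Fix $a>0$, let $N$ be sufficiently large, and let $2\le m\le N^a$. Given an $s$-system of size $k\le c_1E_-$, one can construct $m$ rational linear constraints in randomized time polynomial in $N$, independently of $\xi$, such that:

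(i) Assumptions 1 and 2 hold with $\theta=1/10$;

(ii) the constraints hold whenever $\sigma=0$, $z\in[0,1]^k$ and $Az=b$;

(iii) if the system is $\alpha$-far, then with probability at least $0.95$ every feasible assignment has $\sigma\ge\Gamma$.

*Proof.* We choose $c_1$ small in terms of $\alpha$ and $s$, and then take $N$ large. Note that $k=o(N)$.

*Case 1: $k\le2c_1\sqrt{N\log m}$.* Let $q=\lfloor\log_4(m/2)\rfloor$. Since $\log m\le(q+1)\log8$, we have $\Gamma\le160c_1^2\log m\le q+1$.

Divide the reserve agents as equally as possible into $2q+1$ classes, and let $\sigma_j$ count the active agents in class $j$. Put $Q=sN+3$ and $\omega=(Q^{-1},Q^{-2},\dots)$, with one entry per equation. Impose

$$\pm\,\omega^{\mathsf T}(Az-b)\le\sum_{j\in S}\sigma_j\qquad\text{for all }S\subseteq\{1,\dots,2q+1\},\ |S|\ge q+1.\tag{14}$$

There are $2\cdot4^q\le m$ constraints. Their right sides form a standard set cover gap example.

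If $\sigma<\Gamma$, then $\sigma\le q$, so at least $q+1$ classes are inactive. Then (14) forces $\omega^{\mathsf T}(Az-b)=0$. The entries of $Az-b$ are integers of absolute value less than $Q$, so $Az=b$. This proves (iii) in Case 1.

*Case 2: $k>2c_1\sqrt{N\log m}$.* Now $k\le2c_1k_0$. Hence $k_0>\sqrt{N\log m}$, so both $k$ and $m$ tend to infinity with $N$. Let $h=\lfloor(m-1)/2\rfloor\ge m/3$. Draw independent uniform sign vectors $\zeta_1,\dots,\zeta_h$, and impose

$$\sum_jz_j\le k+\sigma,\qquad\pm\,s^{-1}\zeta_j^{\mathsf T}(Az-b)\le\sigma\quad(j=1,\dots,h).\tag{15}$$

Since $\Gamma\le k$, a feasible assignment with $\sigma<\Gamma$ has $\sum_jz_j\le2k$. There are at most $\binom{3k}k\le8^k$ such vectors $z$. Fix one. If the system is $\alpha$-far, the integer vector $Az-b$ has at least $\alpha k$ nonzero entries. Let

$$p=\Pr\big(|\zeta_1^{\mathsf T}(Az-b)|<s\Gamma\big).$$

It suffices to prove $p^h\le16^{-k}$, since (iii) then fails with probability at most $2^{-k}$.

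Suppose first that $\rho\le1$. By the Erdős–Littlewood–Offord inequality [25], a sum of $r$ nonzero numbers with independent uniform signs takes any given value with probability at most $r^{-1/2}$. Thus

$$p\le\frac{1+2s\Gamma}{\sqrt{\alpha k}}\le\frac1{\sqrt{\alpha k}}+\frac{80s}{\sqrt\alpha}\big(2c_1\rho\log(2/\rho)\big)^{3/2}.$$

Both terms are at most $\frac12(\rho/2)^{1/3}$. For the first, this holds for large $N$, because it is $O(N^{-1/4})$ while $(\rho/2)^{1/3}\ge N^{-2/9}$. For the second, it holds for small $c_1$, because $\rho^{7/6}(\log(2/\rho))^{3/2}$ is bounded on $(0,1]$. Therefore

$$p^h\le e^{-k_0/9}\le e^{-k/(18c_1)}\le16^{-k}.$$

Suppose next that $\rho>1$. Let $\kappa=1+\lfloor\log_{22}\rho\rfloor$. Then $\log(2\rho)\le4\kappa$, so

$$k\le4c_1N^{2/3}\kappa^{1/3}.\tag{16}$$

Since $\kappa=O(\log N)$, we can split the nonzero entries of $Az-b$ into $\kappa$ blocks, each with at least $\alpha k/(2\kappa)$ entries. The signed sum $W$ of one block is symmetric and satisfies $\mathbb EW^2\ge\alpha k/(2\kappa)$ and $\mathbb EW^4\le3(\mathbb EW^2)^2$. The Paley–Zygmund inequality gives

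$$\Pr\Big(W\ge\tfrac12\sqrt{\alpha k/(2\kappa)}\Big)\ge\frac3{32}>\frac1{11}.$$

The blocks are independent. With probability at least $11^{-\kappa}$, their total is therefore at least $\sqrt{\alpha k\kappa/8}$. By (16), for small $c_1$,

$$s\Gamma\le40s(4c_1)^{3/2}\sqrt{k\kappa}\le\sqrt{\alpha k\kappa/8}.$$

Hence $p\le1-11^{-\kappa}$. Also $\kappa^{1/3}11^\kappa\le22^\kappa\le22\rho$, so (16) gives $k\,11^\kappa\le88c_1m$. Consequently,

$$p^h\le e^{-h11^{-\kappa}}\le e^{-k/(264c_1)}\le16^{-k}.$$

This proves (iii) in Case 2.

In both cases, repeat a constraint to obtain exactly $m$ of them. Property (ii) is immediate from (14) and (15). For (i), each constraint has the form $\sum_i\beta_iy_i\le\beta_0$, where $|\beta_i|\le1$ for $i\ge1$ and $|\beta_0|\le2k$. Take $(\beta_iy_i-\beta_0/N)/2$ as the corresponding component of $g_i$, so that $\|g_i\|_\infty\le1$. Switching on exactly the reserve agents makes every component of $g$ at most $-N/8+o(N)\le-N/10$. ∎

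*Proof of Theorem 1(c).* Suppose that such an algorithm exists. Convert a large formula into a system of size $k$ by Lemma 3. Let $N$ be the least integer with $k\le c_1E_-(N,m(N))$. Then $N=O(k^2)$, and $N\to\infty$ with $k$. By regularity, $E_-$ changes by at most an absolute constant factor from $N-1$ to $N$. Hence $E_-=O(k/c_1)$.

Construct the instance of Proposition 2. Run the algorithm, generating the digits of $\xi$ by coin tosses. Accept if its output is feasible and has $\sigma<\Gamma$.

If the formula is satisfiable, realize a 0-1 solution of the system with the cheapest agent of each required group. By (ii) and (13), $\mathrm{OPT}<\Gamma$ with probability at least $0.95$. Every optimum then has $\sigma<\Gamma$, so we accept with probability at least $0.7$. If every assignment falsifies at least $\varepsilon_0\nu$ clauses, (iii) shows that we accept with probability at most $0.05$.

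The total time is $\mathrm{poly}(\nu)\exp O(c_0\nu/c_1)$. For small $c_0$, this contradicts Gap-ETH. ∎

The same construction shows, without any complexity hypothesis, that Theorem 2 has the right order.

**Theorem 5.** Fix $\varepsilon,a>0$. For large $N$ and $N^{2/3+\varepsilon}\le m\le N^a$, there is a linear 0-1 instance satisfying Assumptions 1–3 with $d=\phi=1$ and $\theta=1/10$ such that, with probability at least $0.95$,

$$\mathrm{OPT}-D=\Omega_\varepsilon\big(N^{1/3}(\log m)^{2/3}\big).$$

*Proof.* The system $2z_j=1$, $j=1,\dots,k$, is a 1-far 2-system. Apply Proposition 2 with $k=\lfloor c_1E_-\rfloor$, and fix constraints for which the conclusion of (iii) holds. Then $\mathrm{OPT}\ge\Gamma$.

By (ii), the lottery that activates the cheapest agent of each group with probability $1/2$ is feasible for (2). By (13), $D<\Gamma/2$ with probability at least $0.95$. The gap is then at least $20k^2/N$, and $k=\Omega_\varepsilon(N^{2/3}(\log m)^{1/3})$. ∎

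## 5 Conclusion

For constraint-coupled MIP with bounded convex data, a linear Slater margin and random binary costs, one coupling constraint permits exact solution in expected polynomial time. Polynomially many constraints permit exact solution in $\exp O(N^{2/3}(\log N)^{1/3})$ steps with high probability. Under Gap-ETH, the exponents obtained for $m\ge2$ are optimal up to constant factors outside the window $m=N^{2/3+o(1)}$. Since the hard instances are linear and purely binary, nonlinear continuous decisions do not raise the order of the exponent outside this window once convex subproblems can be solved.

A factor of at most $O(\log N)$ in the exponent remains open inside the window. We have not optimized the constants or their dependence on $d$, $\theta$ and $\phi$. The bounds count exact convex solves, and the communication needed to carry out these solves over a network is not analyzed here.
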